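\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\EXP}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\MSE}{MSE}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\smin}{\sigma^2_{\min}}
\newcommand{\smax}{\sigma^2_{\max}}
\newcommand{\BI}{\hat{\mu}^{\mathsf{BI}(k)}}
\allowdisplaybreaks

\title{A Short Proof that Iterative Bayesian Learning\\ is Optimal for Crowdsourced Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-valued answers from a crowd should be weighted by the precision of the workers, which has to be learned from the same answers. Ok, Oh, Jang, Shin and Yi proposed a message-passing algorithm for this problem. Their main theorem states that, with two noise levels and enough tasks per worker, it asymptotically attains the minimum mean squared error. We give a short, elementary proof based on one inequality for products of $2\times2$ matrices. The proof needs no assumption on the two noise levels, and the number of tasks per worker it requires depends only on the number of workers per task.
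\end{abstract}

\section{Introduction}

A requester who buys several noisy measurements of one quantity would like to trust the careful workers more than the careless ones. Without ground truth, a worker can be judged only against her co-workers, who must in turn be judged against theirs. The best estimate for a single task may therefore depend on every answer in the system.

\citet{ok2019} formalized this problem in a Gaussian model, where each task has $\ell$ workers and each worker has $r$ tasks. They proposed the Bayesian iterative (BI) algorithm, a form of belief propagation (BP) that reads only the answers near a task. Their main result \citep[Theorem~2]{ok2019} is that, for two noise levels and $r$ above a constant, BI is asymptotically as accurate as the Bayes estimator. Its proof differentiates the BP recursion and shows that it contracts on average. To control the gradient, it first shows that the messages concentrate near the truth, using an auxiliary classifier and tail bounds, and then bounds moments of likelihood ratios, which restricts the ratio of the noise levels. We ask whether the theorem can be proved without analyzing the recursion.

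\medskip
\noindent{\bf Contribution.}
We give such a proof (Theorem~\ref{thm:main}). We reveal the noise levels of distant workers one at a time. The gain from each is governed by a $2\times2$ likelihood matrix $P$, and is bounded in terms of
\[
\Phi(P):=\frac{(\det P)^2}{(\per P)^{3/2}},
\]
where $\per$ is the permanent. The matrix $P$ is a product along a path, and $\Phi$ is submultiplicative. Hence the bound splits into one integral per factor, and two moment computations finish the proof. No derivative or concentration inequality is needed. The argument also removes both conditions that \citet{ok2019} place on the noise levels.

\medskip
\noindent{\bf Related work.}
The model, the algorithm and the comparison with an oracle that knows the boundary of a local tree are taken from \citet{ok2019}. Their analysis builds on \citet{mossel2014} for community detection and \citet{ok2016} for crowdsourced classification. We know of no other proof of their theorem.

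For broadcasting on trees, \citet{abbe2021} shortened the argument of \citet{mossel2014} by combining channel degradation with the Bhattacharyya coefficient as a potential. That coefficient plays a similar role here, and our decay rate, like theirs, is a polynomial times a decaying exponential. \citet{yu2022} later settled the binary symmetric case for all parameters, and \citet{gu2023} treated Potts models. These results concern symmetric pairwise interactions. They do not directly cover our factors, which have degree $\ell$ and change when the two noise levels are exchanged.

Sums over paths are also a familiar tool. \citet{evans2000} bound the information at the root of a broadcast tree by a sum over its leaves. \citet{kudekar2009} compare BP with optimal decoding by changing the boundary one node at a time and bounding each correlation by a cluster expansion. Finally, $|\det P|/\per P$ is a close relative of the contraction coefficient of \citet{birkhoff1957}. What we add is the homogeneous functional $\Phi$, which measures at once the interactions along the path and the evidence beside it, and can be integrated factor by factor.

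\section{Problem Formulation}

\subsection{Crowdsourced Regression Model}

We recall the setting of \citet{ok2019}. A bipartite graph $G=(V,W,E)$ joins $n$ tasks to workers. Write $M_i$ for the workers of task $i$ and $N_u$ for the tasks of worker $u$. The graph is uniform among the $(\ell,r)$-regular ones, those with all $|M_i|=\ell$ and all $|N_u|=r$. For $(i,u)\in E$ we observe
\[
A_{iu}=\mu_i+\sigma_u g_{iu}\in\mathbb{R}^d .
\]
Here $\mu_i\sim\mathcal{N}(\nu_i,\tau^2I_d)$, $g_{iu}\sim\mathcal{N}(0,I_d)$, and $\sigma_u^2$ is uniform on $\mathcal{S}=\{\smin,\smax\}$ with $0<\smin<\smax$. These variables are independent of each other and of $G$. The means $\nu_i$ are known, and $\ell,d,\tau,\mathcal{S}$ are known and fixed as $n\to\infty$. Let $A_i:=(A_{iu})_{u\in M_i}$ and $A:=(A_i)_{i\in V}$. The \emph{sign} $s_u$ of worker $u$ is $+1$ if $\sigma_u^2=\smax$ and $-1$ otherwise.

\subsection{Optimal Estimator}

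The error $\MSE(\hat\mu_i):=\EXP[\|\hat\mu_i(A)-\mu_i\|^2\mid A]$ is minimized by $\hat\mu_i^*:=\EXP[\mu_i\mid A]$, and by orthogonality
\begin{equation}\label{eq:excess}
\EXP[\MSE(\hat\mu_i)-\MSE(\hat\mu^*_i)]=\EXP\|\hat\mu_i-\hat\mu_i^*\|^2 .
\end{equation}
If the variances were known, the posterior mean would be the weighted average
\begin{equation}\label{eq:bar}
\EXP[\mu_i\mid A,\sigma^2]=\bar\mu_i(A_i,\sigma^2_{M_i})
:=\frac{\nu_i/\tau^2+\sum_{u\in M_i}A_{iu}/\sigma_u^2}{1/\tau^2+\sum_{u\in M_i}1/\sigma_u^2}.
\end{equation}
Thus $\hat\mu_i^*$ is the mean of $\bar\mu_i$ under the posterior of $\sigma^2_{M_i}$. Computing that posterior directly takes a sum over all of $\mathcal{S}^W$.

\section{Iterative Bayesian Learning}

\subsection{Bayesian Iterative (BI) Algorithm}

Let $\mathcal{C}_i(A_i,\sigma^2_{M_i})$ be the density of $A_i$ given $\sigma^2_{M_i}$. Starting from uniform messages $m^0$, BI iterates
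\[
m^{t+1}_{i\to u}(\sigma_u^2)\propto\sum_{\sigma^2_{M_i\setminus\{u\}}}\mathcal{C}_i(A_i,\sigma^2_{M_i})\prod_{v\in M_i\setminus\{u\}}m^t_{v\to i}(\sigma_v^2),
\qquad
m^{t+1}_{u\to i}(\sigma_u^2)\propto\prod_{j\in N_u\setminus\{i\}}m^{t+1}_{j\to u}(\sigma_u^2).
\]
Its output $\BI_i$ is the mean of $\bar\mu_i(A_i,\cdot)$ under the belief $b_i^k\propto\mathcal{C}_i\prod_{u\in M_i}m^k_{u\to i}$.

Let $T=T_{i,k}$ be the subgraph induced by the nodes within distance $2k+1$ of task $i$, and let $A_T$ be the answers on its edges. The only property of BI we use is that the sum-product algorithm is exact on trees \citep{pearl1982}. If $T$ is a tree, then $b_i^k$ is the law of $\sigma^2_{M_i}$ given $A_T$, so
\begin{equation}\label{eq:exact}
\BI_i=\EXP[\mu_i\mid A_T].
\end{equation}

\subsection{Relative Performance Guarantee}

Define
\[
\delta:=\frac{\smax}{\smin}-1,\qquad
\theta:=\min\{1,d\delta^2\},\qquad
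\lambda:=32(\ell-1)(r-1)\,\theta^2e^{-(r-2)\theta/260}.
\]

\begin{theorem}\label{thm:main}
For all $r\ge2$, $k\ge1$ and $i\in V$,
\begin{equation}\label{eq:main}
0\le\EXP\big[\MSE(\BI_i)-\MSE(\hat\mu_i^*)\big]
\le(\ell+1)\,d\,\smax\Big(\ell\lambda^k+4\,\Pr[T_{i,k}\text{ is not a tree}]\Big).
\end{equation}
In particular, if $10^7\ell\le r\le\log\log n$ and $k=\log\log n$ (rounded either way), then
\begin{equation}\label{eq:limit}
\EXP\bigg[\frac1n\sum_{i\in V}\Big(\MSE(\hat\mu_i^*)-\MSE(\BI_i)\Big)\bigg]\to0\qquad\text{as }n\to\infty .
\end{equation}
\end{theorem}

Theorem~2 of \citet{ok2019} asserts \eqref{eq:limit} when $\smin+\varepsilon\le\smax\le2\smin$ and $C_{\ell,\varepsilon}\le r\le\log\log n$, for a constant that depends only on $\ell$ and $\varepsilon$. It follows from Theorem~\ref{thm:main} with $C_{\ell,\varepsilon}=10^7\ell$. We have not optimized the numerical factor.

We make two remarks. First, that statement requires uniformity as $\delta\to0$, since its hypothesis allows $\smin$ to be arbitrarily large compared with $\varepsilon$. The threshold in the original proof is chosen in terms of a Hellinger distance that vanishes in this limit, so as written it depends on $\mathcal{S}$ as well. Here the factor $\theta^2$ in $\lambda$ supplies the uniformity. Second, \eqref{eq:main} gives optimality for any fixed $r\geq 2$ with $\lambda<1$. This includes small $r$ when the noise levels are close enough.

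\section{Proof of Theorem~\ref{thm:main}}

Fix the task $i$. Until Section~\ref{sec:sum} we also fix the graph $G$. Densities are taken with respect to Lebesgue measure for answers and counting measure for signs.

\subsection{Revealing One Leaf at a Time}

Let $R=R(A_i)$ be the diameter of the convex hull of the $2^\ell$ points $\bar\mu_i(A_i,\cdot)$. This hull contains $\BI_i$. By \eqref{eq:bar}, it also contains the conditional mean of $\mu_i$ given $A_i$ and any further answers and signs. The weight of $\nu_i$ in \eqref{eq:bar} is at most $\smax/\tau^2$, so by convexity each of the $2^\ell$ points satisfies
\[
\|\bar\mu_i-\mu_i\|^2\le\frac{\smax}{\tau^2}\|\nu_i-\mu_i\|^2+\sum_{u\in M_i}\|A_{iu}-\mu_i\|^2 .
\]
Hence, on every graph,
\begin{equation}\label{eq:crude}
\EXP\|\BI_i-\hat\mu_i^*\|^2\le\EXP R^2\le4(\ell+1)\,d\,\smax .
\end{equation}

Now suppose that $T$ is a tree. List its \emph{leaves}, the workers at distance $2k+1$ from $i$, as $v_1,\dots,v_N$, where $N=\ell(\ell-1)^k(r-1)^k$. Consider the martingale
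\[
Z_q:=\EXP[\mu_i\mid A_T,s_{v_1},\dots,s_{v_q}],\qquad 0\le q\le N .
\]
By \eqref{eq:exact}, $Z_0=\BI_i$. Given the signs of all leaves, the answers outside $T$ are independent of $(\mu_i,A_T)$, so $\hat\mu_i^*=\EXP[Z_N\mid A]$. Jensen's inequality and the orthogonality of martingale increments give
\begin{equation}\label{eq:martingale}
\EXP\|\BI_i-\hat\mu_i^*\|^2\le\EXP\|Z_N-Z_0\|^2=\sum_{q=1}^N\EXP\|Z_q-Z_{q-1}\|^2 .
\end{equation}
The sum is empty if $\ell=1$, so assume $\ell\ge2$.

Fix $q$, and let $u_0,\dots,u_k=v_q$ be the workers on the path from $i$ to $v_q$. Put $Y:=(A_T,s_{v_1},\dots,s_{v_{q-1}})$. Given $(Y,s_{u_0})$, the position $\mu_i$ is independent of $s_{u_k}$. Therefore
\[
Z_q=\pi\EXP[\mu_i\mid Y,s_{u_0}=+1]+(1-\pi)\EXP[\mu_i\mid Y,s_{u_0}=-1],
\qquad \pi:=\Pr[s_{u_0}=+1\mid Y,s_{u_k}].
\]
The two conditional means are within distance $R$ of each other and $Z_{q-1}=\EXP[Z_q\mid Y]$, so $\EXP\|Z_q-Z_{q-1}\|^2\le\EXP[R^2\Var(\pi\mid Y)]$.

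Let $P_{st}$ be the density of $Y$ given $(s_{u_0},s_{u_k})=(s,t)$. Regard $P$ as a $2\times2$ matrix, with column sums $c_t:=P_{+t}+P_{-t}$ and permanent $\per P:=P_{++}P_{--}+P_{+-}P_{-+}$. Then $Y$ has density $(c_++c_-)/4$. Given $Y$, the variable $\pi$ equals $P_{+t}/c_t$ with probability $c_t/(c_++c_-)$, and its two values differ by $\det P/(c_+c_-)$. Thus
\begin{equation}\label{eq:one}
\EXP\|Z_q-Z_{q-1}\|^2\le\int R^2\,\frac{(\det P)^2}{4(c_++c_-)\,c_+c_-}\le\frac18\int R^2\,\Phi(P),
\end{equation}
where the last step uses $c_++c_-\ge2\sqrt{c_+c_-}$ and $c_+c_-\ge\per P$.

\subsection{Factorizing Along the Path}

On nonnegative $2\times2$ matrices with positive permanent, $\Phi=\det^2/\per^{3/2}$ satisfies
\begin{equation}\label{eq:phi}
\Phi(KK')\le\Phi(K)\Phi(K'),\qquad
\Phi(cK)=c\,\Phi(K)\ \ (c>0),\qquad
\Phi(\diag(f_+,f_-))=\sqrt{f_+f_-}.
\end{equation}
The inequality holds because the determinant is multiplicative, while the expansion of $\per(KK')$ contains the four terms of $\per K\per K'$.

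Deleting $u_0,\dots,u_k$ splits $T$ into components of three kinds:
\begin{itemize}
\item[$\circ$] the \emph{root component}, which contains $i$ and is adjacent to $u_0$;
\item[$\circ$] $k$ \emph{bridges}, of which the $h$-th is adjacent to $u_{h-1}$ and $u_h$;
\item[$\circ$] $k(r-2)$ \emph{side branches}, with $r-2$ adjacent to each of $u_0,\dots,u_{k-1}$.
\end{itemize}
Split $Y$ accordingly into \emph{blocks}, each holding the answers to the tasks of one component and the revealed signs in it. Given $s_{u_0},\dots,s_{u_k}$, the blocks are independent, and each has a positive density that depends only on the adjacent signs. For the $h$-th bridge, these densities form a $2\times2$ matrix $K_h$. For any other component there are two densities $f_\pm$, and we form $\diag(f_+,f_-)$. Call this matrix $D_0$ for the root component and $D_{h,1},\dots,D_{h,r-2}$ for the side branches at $u_{h-1}$. Averaging over the $k-1$ interior signs gives
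\begin{equation}\label{eq:product}
P=2^{1-k}D_0\prod_{h=1}^k\big(D_{h,1}\cdots D_{h,r-2}\,K_h\big).
\end{equation}

Each factor depends on a different block. After we apply \eqref{eq:phi}, the integral in \eqref{eq:one} therefore becomes a product of integrals. Since $R$ depends only on the root block, that block contributes $\int R^2\sqrt{f_+f_-}\le\int R^2(f_++f_-)/2=\EXP R^2$. The next two lemmas, proved in Appendix~\ref{sec:lemmas}, bound the other factors.

\begin{lemma}\label{lem:side}
Every side branch satisfies $\int\sqrt{f_+f_-}\le e^{-\theta/260}$.
\end{lemma}

\begin{lemma}\label{lem:bridge}
Every bridge satisfies $\int\Phi(K)\le64\,\theta^2$.
\end{lemma}

\subsection{Summing over the Leaves}\label{sec:sum}

Combining \eqref{eq:martingale}--\eqref{eq:product} with the lemmas, we obtain, whenever $T$ is a tree,
\begin{equation}\label{eq:tree}
\EXP\|\BI_i-\hat\mu_i^*\|^2
\le\frac N8\,2^{1-k}\Big(64\,\theta^2e^{-(r-2)\theta/260}\Big)^k\EXP R^2
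=\frac\ell4\,\lambda^k\EXP R^2 .
\end{equation}
Average over $G$, using \eqref{eq:crude} when $T$ is not a tree. By \eqref{eq:excess}, this proves \eqref{eq:main}.

Since $x^2e^{-x}\le1$ for $x\ge0$, for every $\theta$ and every $r\ge10^7\ell$ we have
\[
\lambda\le32\cdot260^2\,\frac{(\ell-1)(r-1)}{(r-2)^2}\le\frac12 .
\]
Lastly, $\Pr[T_{i,k}\text{ is not a tree}]\to0$ uniformly in $i$ when $r,k=O(\log\log n)$. This fact is standard, and Appendix~\ref{sec:tree} includes a proof. Hence \eqref{eq:limit} follows. \qed

\medskip
The two lemmas serve only to make the threshold uniform. If it may depend on $\mathcal{S}$, $d$ and $\tau$, then two immediate bounds suffice. For a bridge, $\Phi(K)\le\sqrt{\per K}\le\frac12\sum_{s,t}K_{st}$, so $\int\Phi(K)\le2$. For a side branch, Cauchy--Schwarz bounds $\int\sqrt{f_+f_-}$ by the same integral $\beta<1$ for the answers to its first task alone. Then \eqref{eq:tree} holds with $(\ell-1)(r-1)\beta^{r-2}$ in place of $\lambda$.

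\section{Conclusion}

The optimality of BI reduces to a product of $2\times2$ matrices along one path. When the noise levels are far apart, the side branches block the influence of a distant worker. When they are close, the bridges transmit almost none of it. The functional $\Phi$ captures both effects. Our bound does not decide whether BI is optimal for all $(\ell,r)$ and all pairs of noise levels, and more than two levels would call for a substitute for $\Phi$.

\appendix

\section{Proofs of Lemmas}\label{sec:lemmas}

Recall that a $\chi^2_d$ variable has mean $d$, variance $2d$, and fourth central moment $12d(d+4)\le(3\sqrt d)^4$.

\subsection{Proof of Lemma~\ref{lem:side}}

Let the branch be attached to worker $u$ through task $j$, and let $v$ be another worker of $j$. Given the variances, $Q:=\|A_{ju}-A_{jv}\|^2$ is distributed as $(\sigma_u^2+\sigma_v^2)\chi^2_d$. So its means under $f_+$ and $f_-$ differ by $\Delta:=d(\smax-\smin)$, and the law of total variance gives $\Var Q\le8d\sigma^4_{\max}+\Delta^2/2$. Put $\beta:=\int\sqrt{f_+f_-}$. The usual Cauchy--Schwarz bound for the Hellinger distance reads
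\[
\Delta^2=\Big(\int(Q-\EXP Q)(f_+-f_-)\Big)^2
\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\int2(Q-\EXP Q)^2(f_++f_-)
=8(1-\beta)\Var Q .
\]
Therefore
\[
\frac1{1-\beta}\le64\Big(\frac1{\sqrt d}+\frac1{\delta\sqrt d}\Big)^2+4\le\frac{260}\theta ,
\]
and $\beta\le1-\theta/260\le e^{-\theta/260}$. \qed

\subsection{Proof of Lemma~\ref{lem:bridge}}

Let the bridge join workers $u$ and $v$ through task $j$. Its block $X$ has density $p:=\frac14\sum_{s,t}K_{st}$. Let $x,y,w$ be the conditional means of $s_u,s_v,s_us_v$ given $X$. By Bayes' rule $K_{st}/p=1+sx+ty+stw$, so
\[
\det(K/p)=4(w-xy),\qquad\per(K/p)=2(1+w^2-x^2-y^2).
\]
If $x^2+y^2\le\frac12$, the permanent is at least $1$ and $\Phi(K/p)\le16(w-xy)^2$. Otherwise $\Phi(K/p)\le\sqrt{\per(K/p)}\le2\le8(x^2+y^2)^2$. In both cases
\[
\Phi(K/p)\le32w^2+16x^4+16y^4 .
\]

Let $z_u:=A_{ju}-\mu_j$ and $\xi_u:=\EXP[s_u\mid z_u]$, and likewise for $v$. The pairs $(s_u,z_u)$ and $(s_v,z_v)$ are i.i.d., and $X$ is a function of $z_u$, $z_v$ and variables independent of both pairs. Hence $x,y,w$ are also the conditional means of $\xi_u,\xi_v,\xi_u\xi_v$ given $X$. By homogeneity and Jensen's inequality,
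\[
\int\Phi(K)=\EXP\Phi(K/p)\le32\EXP[\xi_u^2\xi_v^2]+32\EXP\xi_u^4\le64\EXP\xi_u^4 .
\]

It remains to show that $\EXP\xi_u^4\le\theta^2$. As $|\xi_u|\le1$, we may assume $\theta=d\delta^2<1$. We have $\xi_u=\tanh(L/2)$, where the log-likelihood ratio $L$ of $z_u=\sigma_ug_{ju}$ satisfies
\[
2L=c\,\|g_{ju}\|^2-d\log(1+\delta),\qquad
c:=\frac{\sigma_u^2}{\smin}-\frac{\sigma_u^2}{\smax}.
\]
Both $c$ and $\log(1+\delta)$ lie in $[\delta/(1+\delta),\delta]$, an interval of length at most $\delta^2$. Thus
\[
4|\xi_u|\le2|L|\le\delta\,\big|\|g_{ju}\|^2-d\big|+d\delta^2 ,
\]
and Minkowski's inequality gives $(\EXP\xi_u^4)^{1/4}\le(3\sqrt\theta+\theta)/4\le\sqrt\theta$. \qed

\section{Locally Tree-like Structure}\label{sec:tree}

\citet{ok2019} quote this property from \citet{karger2014}, who work in the configuration model. For completeness, we verify it for uniform simple graphs by the standard switching method \citep{mckay1981}.

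For $r,k=O(\log\log n)$, the graph $T_{i,k}$ has at most $B:=2(\ell r)^{k+1}=n^{o(1)}$ nodes and at most $B$ edges. Let $H$ be a set of at most $B$ edges with $\Pr[H\subset E]>0$, and let $(j,u)\notin H$. A graph containing $H$ and $(j,u)$ has at least $\ell n-B-2\ell r$ edges $(j',u')\notin H$ with $j'\notin N_u$ and $u'\notin M_j$. Replacing $(j,u),(j',u')$ by $(j,u'),(j',u)$ gives another $(\ell,r)$-regular graph containing $H$, and each graph arises in at most $\ell r$ ways. So, for large $n$,
\[
\Pr[(j,u)\in E\mid H\subset E]\le\frac{\ell r}{\ell n-B-2\ell r}=n^{-1+o(1)} .
\]
Explore $T_{i,k}$ breadth first, exposing all edges of one node at each step. Because the degrees are fixed, each history is an event of the form $H\subset E$. A cycle appears only if a new edge ends at a node already found. There are at most $B$ steps and at most $B$ such nodes, so $\Pr[T_{i,k}\text{ is not a tree}]\le B^2n^{-1+o(1)}\to0$.

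\end{document}
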